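# The sample complexity of hindsight policy search

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight policy gradients use importance sampling to learn about goals that were achieved by accident. We determine how many episodes this idea can save in stochastic environments with horizon $T$, $A$ actions, and any finite number of states. We assume that a finite policy class contains a goal-conditional policy that is optimal from every state, both for the task goals and for reaching each state. This policy may use at most $m$ distinct behaviors for the task goals, and at most $m$ for the states of each time step. Without hindsight, $\Omega(A^T)$ episodes are necessary even when $m=2$. With hindsight, $\exp(2\sqrt{T\log A\log 3m})$ episodes suffice up to polynomial factors, with no critic, model, state decoder, resets, or exploratory data. For $A\ge12$, $m\ge2A^2$, and long horizons, no learner can improve this exponent by more than a constant factor. The constant $2$ is also optimal as $A$, $\log m/\log A$, and $T\log A/\log m$ grow. These results count episodes, not computation.

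## 1 Introduction

An agent that fails to reach its goal still reaches something. Learning from such outcomes is called *hindsight* (Kaelbling, 1993; Andrychowicz et al., 2017). Rauber et al. (2019) brought hindsight to policy search through importance sampling, and observed large gains in sample efficiency under sparse rewards. Their estimators need only a class of goal-conditional policies. However, they multiply likelihood ratios along entire episodes, so it is unclear whether they can avoid the $A^T$ episodes that importance sampling needs in general (Kearns et al., 1999).

Existing analyses of goal-conditional learning leave this question open. They address bias (Blier & Ollivier, 2021), variance in a one-step example (Tang & Kucukelbir, 2021), or learning from data that is already exploratory (Ghosh et al., 2021; Zhu & Zhang, 2023).

The general theory of policy search is discouraging. Classical guarantees require *resets* to an exploratory state distribution and a class that is closed under policy improvement (Kakade & Langford, 2002; Bagnell et al., 2003). Without such a distribution, exponentially many episodes are necessary even when the class is closed and a simulator is available (Krishnamurthy et al., 2025). Polynomial guarantees are known for block MDPs, but they require a class that can decode the latent state (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023).

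The closest work is that of Li (2026), who considers a single task, a class that contains an optimal policy, and access to resets. The sample complexity is then $\exp(\Omega(T))$ under all-policy concentrability, and $\exp(\Theta(\sqrt T))$ under the stronger condition of pushforward concentrability. The $\sqrt T$ exponent for realizable policy search is therefore due to Li.

We show that hindsight attains this exponent from ordinary episodes, and we determine its leading constant. This takes three new steps. First, maximizing a hindsight objective over short windows produces a substitute for resets. Second, an elimination rule learns all task goals at once, with no dependence on their number. Third, a lower bound shows that knowing an optimal policy for every intermediate goal cannot help further.

Our forward stage builds on the idea of exploring with policies that reach given states (Misra et al., 2020; Mhammedi et al., 2023). Our backward stage adapts policy search by dynamic programming (Bagnell et al., 2003). The error amplification behind our lower bound was identified for that algorithm by Krishnamurthy et al. (2025).

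## 2 Preliminaries

An episode visits states $S_0,\dots,S_T$ from disjoint finite sets $\mathcal S_0,\dots,\mathcal S_T$. At each time $t<T$, the agent chooses an action $A_t$ among $A\ge2$ actions. The initial distribution $\mu_0$ and the Markov transitions are unknown and independent of the goal. Every episode starts from $\mu_0$. Logarithms are natural.

There are two kinds of goals. *Task goals* form a finite set $\mathcal G$, with a known distribution $p$ and known rewards $r(s,g)\ge0$. In addition, each state $y\in\mathcal S_1\cup\dots\cup\mathcal S_T$ is a *state goal*, with reward $r(s,y)=\mathbf 1[s=y]$.

A *behavior* maps states to distributions over actions. A goal-conditional policy $\pi$ assigns a behavior $\pi(\cdot\mid\cdot,g)$ to every goal $g$. For $s\in\mathcal S_t$, let $V^\pi(s,g)$ be the expected value of $\sum_{t'>t}r(S_{t'},g)$ when this behavior is followed from $s$. Let $V^*(s,g)$ be the maximum over behaviors, and write $V(\mu,g)=\sum_s\mu(s)V(s,g)$. The expected return is
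$$\eta(\pi)=\sum_{g\in\mathcal G}p(g)V^\pi(\mu_0,g),$$
and $\eta^*$ is its maximum over all policies. We measure errors in units of
$$R=\max_{s_1,\dots,s_T}\ \sum_{g\in\mathcal G}p(g)\sum_{t=1}^Tr(s_t,g)>0 .$$

This normalization keeps guarantees meaningful under very sparse rewards. For instance, if the task goals are the final states and $p$ is uniform, then $\eta^*-\eta(\pi)\le\varepsilon R$ means that the errors of all goals *sum* to at most $\varepsilon$.

A policy has *width* $m$ if it uses at most $m$ distinct behaviors within each of the goal families $\mathcal G,\mathcal S_1,\dots,\mathcal S_T$. A network that compresses each goal into one of $m$ codes has this property.

**Assumption 2.1.** The learner is given $m$ and a finite class $\Pi$ that contains a policy $\pi^*$ of width $m$ such that $V^{\pi^*}(s,g)=V^*(s,g)$ for every state $s$ and every task or state goal $g$.

Consider a block MDP, where each state is emitted by exactly one of at most $m$ latent states per time step, and the dynamics depend only on the latent state. Reaching a state amounts to reaching its latent state, so $m$ behaviors suffice for each $\mathcal S_t$. Assumption 2.1 does not require this structure. When the structure is present, the assumption does not require $\Pi$ to distinguish the latent states.

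## 3 Goal-conditional policy search

This section establishes the reference point for our main results. The proof is in Appendix B.2.

A learner *without hindsight* selects one goal before each episode, which must be a task goal or a state that it has not visited. It is then told the behavior of every member of $\Pi$ for that goal, and has no other access to $\Pi$. It observes entire trajectories and may use them in any way.

**Theorem 3.1 (Policy search without hindsight).** Consider a learner without hindsight that outputs $\hat\pi$ after $N$ episodes, where $N+1\le A^T/4$. There are an environment and a class that satisfy Assumption 2.1 with $m=2$, $|\Pi|\le A^T$, and $R=1$, for which $\eta^*-\mathbb E[\eta(\hat\pi)]\ge1/2$.

## 4 Hindsight policy search

This section states the main results, which are proved in Appendices A and B. From now on, the learner knows $\Pi$ completely. In particular, it may evaluate policies at the goals that it has achieved.

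**Theorem 4.1 (Upper bound).** Suppose that Assumption 2.1 holds, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm of Section 5 returns $\hat\pi\in\Pi$ such that $\eta^*-\eta(\hat\pi)\le\varepsilon R$. Its number of episodes is at most
$$\frac{602\,AT^3m^4}{\varepsilon^2}\,\log\!\Big(\frac{4T|\Pi|}{\delta}\Big)\exp\!\Big(2\sqrt{T\log A\,\log 3m}\Big).$$

Neither the number of states nor the number of goals appears in this bound. The next result applies to every learner, whether or not it uses importance sampling or returns a member of $\Pi$.

**Theorem 4.2 (Lower bound).** Let $A\ge12$ and $m\ge2A^2$. Define $A'=\max\{A/8,A^{1/4}\}$ and $m'=\max\{m/(2A^2),m^{1/4}\}$. There are a class with $|\Pi|\le A^T$ and a family of environments with one task goal and $R=1$, all satisfying Assumption 2.1, with the following property. Any learner that uses $N$ episodes and attains $\eta^*-\mathbb E[\eta(\hat\pi)]<1/8$ in each environment has
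$$N+1\ \ge\ \frac{1}{24m^6}\exp\!\Big(2\sqrt{T\log A'\,\log m'}\Big).$$

Let $N^*$ be the least number of episodes that guarantees expected error below $R/8$ on all instances that satisfy Assumption 2.1 with $|\Pi|\le A^T$.

**Corollary 4.3 (Minimax sample complexity).** There is a constant $c$ such that, whenever $A\ge12$, $m\ge2A^2$, and $T\log A\ge c\log m$,
$$\log N^*=\Theta\big(\sqrt{T\log A\log m}\big).$$
If $A$, $\log m/\log A$, and $T\log A/\log m$ tend to infinity, then
$$\log N^*=(2+o(1))\sqrt{T\log A\log m}.$$

Assumption 2.1 implies $\sum_{y\in\mathcal S_t}V^*(s,y)\le m$ for every $s$ and $t$. This weaker property is a form of coverability (Xie et al., 2023). It cannot replace the bound on width.

**Theorem 4.4 (Coverability does not suffice).** For every $T\ge2$, there are a class of $2^T$ policies and a family of environments with $2T+11$ actions and $R=1$. In each environment, the class contains a policy that is optimal for all states and goals, and $\sum_{y\in\mathcal S_t}V^*(s,y)\le3T+10$ for all $s$ and $t$. Nevertheless, any learner with $N+1\le2^T/12$ has expected error at least $1/2$ in one of them.

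## 5 Hindsight estimators

This section describes the algorithm behind Theorem 4.1. The proofs are in Appendix A.

We first discard the members of $\Pi$ that do not have width $m$. We then choose checkpoints $0=t_0<\dots<t_B=T$, as specified in Appendix A.4. *Window* $j$ consists of the $L_j=t_j-t_{j-1}$ actions between checkpoints $j-1$ and $j$. Relative to uniformly random actions, its likelihood ratio for goal $g$ is
$$\ell_j(\pi,g)=\prod_{t=t_{j-1}}^{t_j-1}A\,\pi(A_t\mid S_t,g).$$
The accuracies and batch sizes are
$$\alpha_j=\frac{\varepsilon}{10mB(3m)^{j-1}},\qquad N_j=\Big\lceil\frac{3m^2A^{L_j}}{\alpha_j^2}\log\frac{4B|\Pi|}{\delta}\Big\rceil .$$
Starting from $\varepsilon_{B+1}=0$, we also define
$$\varepsilon_j=3m\varepsilon_{j+1}+10m\alpha_j,\qquad c_j=m\varepsilon_{j+1}+2m\alpha_j .$$
Unrolling the recursion gives $\varepsilon_1=\varepsilon$.

**Forward stage.** This stage builds procedures $\rho_j$ that act until time $t_j$, starting from the empty procedure $\rho_0$. Let $\mu_j$ be the distribution of $S_{t_j}$ under $\rho_j$. For $j=1,\dots,B-1$:

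1. Collect $N_j$ episodes by following $\rho_{j-1}$ and then acting uniformly at random.
2. Let $\hat E_j(\pi)$ be the batch average of $\ell_j(\pi,S_{t_j})$, and let $\sigma_j$ maximize it over $\Pi$.
3. Let $\rho_j$ follow $\rho_{j-1}$ and then, throughout window $j$, one behavior drawn uniformly from the distinct behaviors that $\sigma_j$ uses for $\mathcal S_{t_j}$.

Step 2 treats the achieved state as the goal. For a differentiable policy, $\nabla\hat E_j$ is a multiple of the every-decision hindsight gradient estimate of Rauber et al. (2019), applied to one window of uniformly random actions.

**Backward stage.** Let $\Pi_{B+1}=\Pi$. For $j=B,\dots,1$:

1. Choose any $\pi_{j+1}\in\Pi_{j+1}$. Let $\psi_1,\dots,\psi_J$, with $J\le m$, be its behaviors for $\mathcal G$, and let $i(g)$ be the index that it uses for $g$.
2. Collect $N_j$ episodes by following $\rho_{j-1}$, acting uniformly in window $j$, and then following $\psi_I$ for a uniformly random index $I$.
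3. Let $\hat F_j(\pi)$ be the batch average of
$$\frac1R\sum_{g\in\mathcal G}p(g)\,\ell_j(\pi,g)\,J\,\mathbf 1[i(g)=I]\sum_{t>t_{j-1}}r(S_t,g).$$
4. Let $\Pi_j$ contain every $\pi\in\Pi_{j+1}$ such that $\hat F_j(\pi)\ge\max_{\pi'\in\Pi_{j+1}}\hat F_j(\pi')-c_j-2\alpha_j$.

The algorithm returns any member of $\Pi_1$. Eliminating whole policies is important here. Concatenating a separate maximizer for each window could produce $m^B$ behaviors, which would inflate the ratio $J$ in step 3.

Let $H_j(\pi,\pi')$ be the expected task return after time $t_{j-1}$, divided by $R$, when the agent starts from $\mu_{j-1}$, receives $g\sim p$, follows $\pi$ in window $j$, and follows $\pi'$ afterwards.

**Lemma 5.1.** With probability at least $1-\delta$, for every batch and every $\pi\in\Pi$,
$$\Big|\hat E_j(\pi)-\sum_{y\in\mathcal S_{t_j}}V^\pi(\mu_{j-1},y)\Big|\le\alpha_j,\qquad\big|\hat F_j(\pi)-H_j(\pi,\pi_{j+1})\big|\le\alpha_j .$$

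The next lemma shows that $\mu_j$ covers almost everything that can be reached from $\mu_{j-1}$. The loss is a factor of $m$, whereas random actions could lose a factor of $A^{L_j}$.

**Lemma 5.2 (Hindsight replaces resets).** On the event of Lemma 5.1, for every $j<B$ and every $f:\mathcal S_{t_j}\to[0,m]$,
$$\sum_yV^*(\mu_{j-1},y)f(y)\le m\sum_y\mu_j(y)f(y)+2m\alpha_j .$$

**Lemma 5.3.** On the same event, for every $j\le B$, we have $\pi^*\in\Pi_j$, and every $\pi\in\Pi_j$ satisfies $H_j(\pi^*,\pi^*)-H_j(\pi,\pi)\le\varepsilon_j$.

## 6 Hard environments

This section defines the environments behind the lower bounds. Each has two final states, *win* and *dead*. The only task goal is to reach *win*, and doing so optimally requires a secret key $\theta$.

We hide information with the usual device of random observations (see, for instance, Krishnamurthy et al., 2025). Some states carry a *tag* from a large set of size $U$. At each time step, a secret partition splits the tags into equal parts, one for each *type*. Whenever a transition produces a type, the tag is drawn uniformly from the corresponding part. Transitions depend on tags only through their types.

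### 6.1 Plain lock

Each state before time $T$ is a tag of type *good* or *bad*, and the initial type is good. The key is $\theta\in\mathbb Z_A^T$. The next type is good exactly when the current type is good and $A_t=\theta_t$. At time $T$, good becomes *win* and bad becomes *dead*.

### 6.2 Masked lock

Fix integers $n,k\ge2$ and an alphabet of $q=4n$ symbols. Fix checkpoints $0=t_0<\dots<t_B=T-1$ with window lengths $L_j$, and a key $\theta\in\{1,\dots,n\}^{T-1}$. Let $\gamma_j=q^{-(k-1)(j-1)}$.

**Types.** The types are *lock*, *decoy*, *high*, and *low*. For a time $t$ in window $j$ and an index $i\le n$, the kernel $P_t^i$ keeps high and low unchanged and acts on the other types as follows.

| Type | $i=\theta_t$ and $t+1<t_j$ | $i=\theta_t$ and $t+1=t_j$ | $i\ne\theta_t$ |
|---|---|---|---|
| lock | lock | high | low with probability $\gamma_j$, otherwise high |
| decoy | decoy | lock | high |

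Let $K_t=\frac1q\sum_iP_t^i$, whose rows sum to $1/4$. Let $d_t$ be the time elapsed since the latest checkpoint at or before $t$. The *landing measure* $\lambda_t$ gives mass $1/8$ to each of decoy, high, and low, and
$$\lambda_t(\text{lock})=\tfrac18\,q^{-\min\{d_t,\,k-1\}}.$$
Its total mass $|\lambda_t|$ lies in $[3/8,1/2]$.

**States.** Each time before $T$ has an absorbing *dead* state, a *side* state for each string of fewer than $k$ symbols, and *main* states that consist of a tag and a string of $k$ symbols. Appending a symbol to the string of a main state drops its first symbol. The initial state is a main state of type lock with a fixed string.

**Actions.** There are $5n+2$ actions. At times $t<T-1$, they have the following effects, and all unassigned probability goes to *dead*.

- **Quit** leads to *dead*.
- **Leave** leads from any side or main state to the empty side state.
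- **Play**$(i)$, for $i\le n$, acts on a main state by appending a uniformly random symbol and updating the type by $P^i_t$.
- **Write**$(\sigma)$ appends the symbol $\sigma$. In a main state, it updates the type by $K_t$. In a side state, it is deterministic unless the string reaches length $k$. In that case, the agent *lands* in a main state with this string, with type distributed according to $\lambda_{t+1}$.

At time $T-1$, playing in a main state wins with probability $1/2$ if the type is low, and $3/4$ otherwise. Every other outcome is *dead*.

The decoys cancel the reward signal from the end of one window, unless the whole next window is solved. Writing makes every intermediate goal optimally reachable without knowledge of the key or the types.

### 6.3 Wide lock

A state at time $t<T$ is either *dead*, which is absorbing, or consists of a binary string of length $t$, a flag in $\{1,\dots,T+3\}$, and a tag of type good or bad. The initial type is good, bad never becomes good, and the key is $\theta\in\{0,1\}^T$. Besides **Quit**, there are three kinds of actions.

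- **Play**$(i)$ appends a uniform bit and draws a uniform flag. The good type is preserved exactly when $i=\theta_t$.
- **Write**$(\sigma)$ survives with probability $(1+1/T)/2$, appends $\sigma$, draws a uniform flag, and preserves the type.
- **Mark**$(\sigma,f)$ survives with probability $1/2$, appends $\sigma$, and sets the flag to $f$. The good type is preserved with probability $1/(T+1)$.

At time $T$, good states become *win* and all others become *dead*.

## 7 Conclusion

For classes that contain an optimal goal-conditional policy of bounded width, hindsight lowers the worst-case cost of policy search from exponential in $T$ to exponential in $\sqrt T$. Importance sampling over short windows attains the best possible exponent, including its leading constant in the regime of Corollary 4.3.

Two limitations suggest further work. Our algorithm searches the class exactly, so the results do not show that gradient ascent attains this rate. The upper bound also gives no improvement when $\log m$ is close to $T\log A$, as happens when most action sequences serve different goals.

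## A Hindsight estimators

This appendix proves Lemmas 5.1–5.3 and Theorem 4.1. We use two bounds, valid for every state $s$, every time $t$, and every policy $\pi$ of width $m$:
$$\sum_{y\in\mathcal S_t}V^\pi(s,y)\le m,\qquad\frac1R\sum_{g\in\mathcal G}p(g)V^*(s,g)\le m.\tag{1}$$
To obtain them, group the goals by the behavior that $\pi$ or $\pi^*$ assigns to them. Each group contributes at most one.

### A.1 Lemma 5.1

*Proof.* Condition on all earlier batches, so that the episodes of the current batch are independent and identically distributed.

For a fixed goal $g$, multiplying by $\ell_j(\pi,g)$ changes the distribution of the actions in window $j$ from uniform to $\pi(\cdot\mid\cdot,g)$. Since
$$\ell_j(\pi,S_{t_j})=\sum_y\ell_j(\pi,y)\mathbf 1[S_{t_j}=y],$$
the mean of $\hat E_j(\pi)$ is $\sum_yV^\pi(\mu_{j-1},y)$. Similarly, multiplying by $J\mathbf 1[i(g)=I]$ changes the continuation to $\pi_{j+1}(\cdot\mid\cdot,g)$. The mean of $\hat F_j(\pi)$ is therefore $H_j(\pi,\pi_{j+1})$.

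Each averaged variable lies in $[0,M]$, where $M=mA^{L_j}$. By (1), its mean is at most $m$, so its variance is at most $mM$. Because $\alpha_j\le1$, Bernstein's inequality bounds the probability of a deviation above $\alpha_j$ by
$$2\exp\Big(-\frac{N_j\alpha_j^2}{3mM}\Big)\le\frac{\delta}{2B|\Pi|}.$$
A union bound over $\Pi$ and the $2B-1$ batches completes the proof. ∎

### A.2 Lemma 5.2

*Proof.* Let $e(y)=V^*(\mu_{j-1},y)-V^{\sigma_j}(\mu_{j-1},y)\ge0$. Since $\hat E_j(\sigma_j)\ge\hat E_j(\pi^*)$, Lemma 5.1 gives $\sum_ye(y)\le2\alpha_j$.

For each $y$, the procedure $\rho_j$ selects the behavior $\sigma_j(\cdot\mid\cdot,y)$ with probability at least $1/m$, independently of $S_{t_{j-1}}$. Hence $\mu_j(y)\ge V^{\sigma_j}(\mu_{j-1},y)/m$, and
$$V^*(\mu_{j-1},y)\le m\mu_j(y)+e(y).$$
Multiply by $f(y)$ and sum over $y$. ∎

### A.3 Lemma 5.3

*Proof.* We use backward induction on $j$. Define
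$$\Delta^{\pi'}(y)=\frac1R\sum_{g\in\mathcal G}p(g)\big[V^*(y,g)-V^{\pi'}(y,g)\big],$$
which lies in $[0,m]$ by (1). We first show that, for all $\pi\in\Pi$ and $\pi'\in\Pi_{j+1}$,
$$0\le H_j(\pi,\pi^*)-H_j(\pi,\pi')\le c_j.\tag{2}$$

For $j=B$, the difference is zero. For $j<B$, let $\nu_g$ be the distribution of $S_{t_j}$ when $\pi(\cdot\mid\cdot,g)$ is followed from $\mu_{j-1}$. The difference equals
$$\frac1R\sum_gp(g)\sum_y\nu_g(y)\big[V^*(y,g)-V^{\pi'}(y,g)\big].$$
Every term is nonnegative, and $\nu_g(y)\le V^*(\mu_{j-1},y)$ for every $g$. By Lemma 5.2, the difference is at most $m\sum_y\mu_j(y)\Delta^{\pi'}(y)+2m\alpha_j$. The last sum equals $H_{j+1}(\pi^*,\pi^*)-H_{j+1}(\pi',\pi')$, which is at most $\varepsilon_{j+1}$ by induction. This proves (2).

Write $F(\pi)=H_j(\pi,\pi_{j+1})$. By (2) and the optimality of $\pi^*$, every $\pi$ satisfies
$$F(\pi^*)\ge H_j(\pi^*,\pi^*)-c_j\ge F(\pi)-c_j .$$
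Therefore $\hat F_j(\pi^*)\ge\hat F_j(\pi)-c_j-2\alpha_j$. Since $\pi^*\in\Pi_{j+1}$, it follows that $\pi^*\in\Pi_j$.

Now let $\pi\in\Pi_j$. The elimination rule and Lemma 5.1 give $F(\pi)\ge F(\pi^*)-c_j-4\alpha_j$. Since $\pi\in\Pi_{j+1}$, inequality (2) also applies with $\pi'=\pi$, so
$$H_j(\pi,\pi)\ge H_j(\pi,\pi^*)-c_j\ge F(\pi)-c_j\ge H_j(\pi^*,\pi^*)-3c_j-4\alpha_j .$$
Finally, $3c_j+4\alpha_j\le3m\varepsilon_{j+1}+10m\alpha_j=\varepsilon_j$. ∎

### A.4 Theorem 4.1

*Proof.* Since $H_1(\pi,\pi)=\eta(\pi)/R$ and $\varepsilon_1=\varepsilon$, Lemma 5.3 gives the required accuracy for any choice of checkpoints.

Let $a=\log A$, $b=\log3m$, and $\Lambda=2\sqrt{Tab}$. For $j\le\lceil\Lambda/(2b)\rceil$, consider the positive lengths
$$L_j=\Big\lceil\frac{\Lambda-2(j-1)b}{a}\Big\rceil.$$
Comparison with a left Riemann sum shows that they add up to at least
$$\int_0^{\Lambda/(2b)}\frac{\Lambda-2bx}{a}\,dx=\frac{\Lambda^2}{4ab}=T.$$
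Let $B$ be the first index at which their sum reaches $T$, and shorten $L_B$ so that $t_B=T$. Then $B\le T$, and $A^{L_j}(3m)^{2(j-1)}\le Ae^{\Lambda}$ for every $j$. Consequently,
$$N_j\le301\,m^4B^2Ae^{\Lambda}\varepsilon^{-2}\log(4B|\Pi|/\delta).$$
There are fewer than $2B$ batches, which gives the stated total. ∎

## B Hard environments

This appendix proves the lower bounds. The key and the partitions are drawn uniformly and independently, so it suffices to bound the average return. We run the output policy as episode $N+1$. The average return is then the probability of winning that episode.

### B.1 Lemma B.1

In the *ideal interaction*, each tag is drawn uniformly from those not yet seen at its time step, regardless of the type. Tags then carry no information.

**Lemma B.1.** With at most four types, $M$ episodes of the real and ideal interactions can be coupled so that they differ with probability at most $4TM^2/U$.

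*Proof.* Condition on the key and on the entire past, including the types. The current partition is uniform among those consistent with the at most $M$ tags seen at this time step. The next tag repeats one of these with probability at most $4M/U$. Otherwise, by symmetry, it is uniform among the unseen tags. Sum over at most $TM$ draws. ∎

### B.2 Theorem 3.1

*Proof.* Use the plain lock. For every candidate key $\theta'$, draw an independent sequence of partitions $\chi^{\theta'}$. The environment uses $\theta$ and $\chi^\theta$.

The policy $\pi_{\theta'}$ plays $\theta'_t$ if its goal is *win* or a tag that $\chi^{\theta'}$ labels good. Otherwise, it plays $\theta'_t+1$. These policies have width two. The policy $\pi_\theta$ reaches the type of its goal with certainty whenever that type is reachable, so it is optimal.

Each goal selected by the learner reveals the labels of at most one unvisited tag under all partitions. Count these tags as seen, so that at most $2(N+1)$ tags are seen per time step. The argument of Lemma B.1 still applies, and each newly revealed label has conditional distribution within $O((N+1)/U)$ of a fair coin. For $U$ sufficiently large in terms of $A$ and $T$, the interaction can therefore be coupled, except with probability $1/4$, to an ideal one in which these labels are independent fair coins.

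Now modify the ideal interaction so that the learner is always shown *dead* at time $T$. The two versions agree until the first win. In the modified version, the actions are independent of $\theta$, so some episode matches the key with probability at most $(N+1)A^{-T}\le1/4$. The average return is thus at most $1/2$, whereas $\eta^*=1$. ∎

### B.3 Lemma B.2

**Lemma B.2.** The masked lock has a policy $\pi_\theta$ of width $2q^k$ that is optimal for all states and goals and does not depend on the partitions.

*Proof.* We give a behavior for each goal. It quits once the time of the goal has been reached. Let $h$ be the time of the goal, and let $\tau$ be the number of remaining steps.

*Dead goals.* Quitting succeeds with certainty.

*Side goals.* For a string $\omega$, leave while $\tau>|\omega|$, and then write the symbols of $\omega$ so as to finish at time $h$. If $\tau>|\omega|$, this succeeds from every side or main state. Otherwise, the goal is reachable only from the prefix of length $|\omega|-\tau$, where this behavior also succeeds.

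*Main goals.* Consider a goal with string $z_1\cdots z_k$ and a tag of type $x$. Given its type, the tag has a fixed probability, so it suffices to maximize the probability of reaching string $z$ with type $x$. We claim that, for every $x$, it is optimal to leave while $\tau>k$ and to write $z_{k-\tau+1}$ when $\tau\le k$.

First suppose $\tau\le k$. Leaving has value zero, since leaving and landing again takes $k+1$ steps. Appending any symbol other than $z_{k-\tau+1}$ also has value zero, since that symbol would end in position $k-\tau+1$. This settles the side states. In a main state, Play$(i)$ appends the required symbol with probability $1/q$, and $P_t^i/q\le K_t$ entrywise. Writing is therefore optimal there too.

Next we show that every state with $\tau=k$ has value at most $\lambda_h(x)$, which is the value of the empty side state.

From a main state, the value is an entry of a product of $k$ kernels $K_t$. Every such entry is at most $4^{-k}\le1/8$. If $x$ is lock, every step must use the correct index, so the entry is at most $q^{-k}\le q^{-(k-1)}/8\le\lambda_h(x)$.

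From a side state of length $l\ge1$, the value is $(\lambda_{h-l}K_{h-l}\cdots K_{h-1})(x)$. It suffices to check that $\lambda_tK_t\le\lambda_{t+1}$. The total mass of $\lambda_tK_t$ is at most $1/8$, which settles all types except lock, and settles lock when $t+1$ is a checkpoint. Otherwise,
$$(\lambda_tK_t)(\text{lock})=\lambda_t(\text{lock})/q\le\lambda_{t+1}(\text{lock}).$$

Hence no state with $\tau>k$ has value above $\lambda_h(x)$, and leaving attains this value from every side or main state. The claim follows.

*The goal win.* No state has value above $3/4$. A side state has value at most $3/8$, because the agent must survive a landing. Writing in a main state has value at most $3/16$. It follows by backward induction that a low state has value $1/2$, which is attained by playing. From any other type, playing the key avoids low and attains $3/4$. Thus it is optimal to play $\theta_t$ in every main state, and any index at time $T-1$. Optimal actions in side states are determined by the landing measures alone.

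Each goal family uses at most $q^k+\sum_{l<k}q^l+1\le2q^k$ behaviors. ∎

### B.4 Lemma B.3

**Lemma B.3.** In the masked lock, suppose that $\gamma_{B+1}^2\le\kappa$ and that $\gamma_j^2n^{k-L_j}\le\kappa$ for every $j\le B$. If $(N+1)\kappa\le1/24$ and $U\ge96T(N+1)^2$, then every learner has average return at most $5/8$.

*Proof.* We work in the ideal interaction, at a cost of $1/24$ by Lemma B.1. Survival probabilities and appended symbols do not depend on the types or the key. Therefore $\theta$ affects the observations only through the final step, and only when the agent plays in a main state at time $T-1$.

Condition on such an observed history. The type evolves from lock at time $0$ if the agent never left. Otherwise, it evolves from the distribution $\lambda_t/|\lambda_t|$ at the last landing time $t$. Each subsequent write acts as a play with an independent uniform index. The winning probability is
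$$p_\theta=\tfrac34-\tfrac14\Pr(\text{low at time }T-1).$$
We define a reference probability $p_0\in[1/2,3/4]$ that does not depend on $\theta$, and show that
$$\mathbb E_\theta\big[(p_\theta-p_0)^2\big]\le\kappa/16\tag{3}$$
for every fixed history and uniform $\theta$.

*The agent never left.* Set $p_0=1/2$. Since $\gamma_1=1$, the final type is low unless all indices in window 1 match the key. By Jensen's inequality, the left side of (3) is at most $n^{-L_1}/16\le\kappa/16$.

*The last landing was at time $T-1$.* Here $p_\theta$ does not depend on $\theta$, and we set $p_0=p_\theta$.

*The last landing was at a time $t$ with $t_{j-1}\le t<t_j$.* Fix the indices used from time $t$ on. Let $X$ indicate that they match the key in the rest of window $j$. Let $Y$ indicate that they match it throughout window $j+1$, with $Y=1$ if $j=B$. The mass of $\lambda_t$ that ends in low is
$$\tfrac18+\lambda_t(\text{lock})\gamma_j(1-X)+\tfrac18\gamma_{j+1}X(1-Y).$$
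Define $p_0$ as the winning probability obtained by setting $X=0$. The mass above differs from its value at $X=0$ by
$$Z=X\big[\tfrac18\gamma_{j+1}(1-Y)-\lambda_t(\text{lock})\gamma_j\big].$$

If $d_t\ge k-1$, then $\lambda_t(\text{lock})\gamma_j=\gamma_{j+1}/8$, and so $Z=-XY\gamma_{j+1}/8$. Thus $64\,\mathbb E_\theta[Z^2]$ is at most $\gamma_{j+1}^2n^{-L_{j+1}}$ when $j<B$, and at most $\gamma_{B+1}^2$ when $j=B$.

If $d_t<k-1$, then $|Z|\le X\gamma_j/8$, and $X=1$ requires at least $L_j-k$ matches. Thus $64\,\mathbb E_\theta[Z^2]\le\gamma_j^2n^{k-L_j}$.

In all cases, $\mathbb E_\theta[Z^2]\le\kappa/64$. The difference $p_\theta-p_0$ is the average of $-Z/(4|\lambda_t|)$ over the indices of the writes, and $4|\lambda_t|\ge1$. Jensen's inequality gives (3).

Let $\mathbb P_\theta$ be the distribution of the $N+1$ observed episodes, and let $\mathbb P_0$ be the distribution obtained by using $p_0$ instead. Since $p_\theta\in[1/2,3/4]$,
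$$\mathrm{KL}\big(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_\theta)\big)\le\frac{(p_0-p_\theta)^2}{p_\theta(1-p_\theta)}\le\tfrac{16}3(p_0-p_\theta)^2 .$$
Histories under $\mathbb P_0$ are independent of $\theta$. The chain rule and (3) therefore give
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le(N+1)\kappa/3.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{(N+1)\kappa/6}\le1/12$.

Under $\mathbb P_0$, an agent that never leaves wins with probability at most $1/2$. Once it leaves, it wins with probability at most $3/8$. The average return is therefore at most $\frac12+\frac1{12}+\frac1{24}=\frac58$. ∎

### B.5 Theorem 4.2

*Proof.* Let $n=\lfloor(A-2)/5\rfloor\ge2$ and $q=4n\le A$. Surplus actions act as Quit. Let $k\ge2$ be the largest integer such that $2q^k\le m$. Write $a=\log n$ and $b=(k-1)\log q\le\log m$.

Since $A\le5n+6\le8n\le n^4$, we have $a\ge\log A'$. Since $m<2q^{k+1}\le q^{4(k-1)}$ and $q\le A$, we have $b\ge\log m'$.

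If $T<9b/a$, then $2\sqrt{Tab}<6\log m$, and the claimed bound is trivial. Otherwise, set
$$B=\big\lfloor\sqrt{Ta/b}\big\rfloor-2\ge1,\qquad L_j=k+\big\lceil2(B-j+1)b/a\big\rceil .$$
Because $b/a\ge k-1\ge1$, we have $k+1\le3b/a$, and so
$$\sum_jL_j\le B(k+1)+B(B+1)\frac ba\le\big((B+2)^2-4\big)\frac ba\le T-4 .$$
Lengthen the last window so that $t_B=T-1$.

By Lemma B.2, the class $\{\pi_\theta\}$ has at most $n^{T-1}$ members and satisfies Assumption 2.1, and $\eta^*=3/4$. Since $\gamma_j=e^{-(j-1)b}$, the conditions of Lemma B.3 on the windows hold with $\kappa=e^{-2Bb}$. Take $U\ge T/\kappa^2$, which meets the condition on $U$ whenever $(N+1)\kappa\le1/24$. An expected error below $1/8$ in every environment then requires
$$N+1>\frac{e^{2Bb}}{24}\ge\frac{\exp(2\sqrt{Tab}-6b)}{24}\ge\frac{\exp\big(2\sqrt{T\log A'\log m'}\big)}{24m^6}.\qquad∎$$

### B.6 Corollary 4.3

*Proof.* By (1), the error never exceeds $mR$. Theorem 4.1 with $\varepsilon=1/16$ and $\delta=1/(32m)$ therefore gives expected error below $R/8$. Together with Theorem 4.2, this yields
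$$2\sqrt{T\log A'\log m'}-O(\log m)\le\log(N^*+1)\le2\sqrt{T\log A\log3m}+O(\log(mT)).$$
The first claim follows from $A'\ge A^{1/4}$ and $m'\ge m^{1/4}$. In the limit of the second claim, $\log A'\sim\log A$, $\log m'\sim\log3m\sim\log m$, and both remainder terms are of lower order. ∎

### B.7 Theorem 4.4

*Proof.* Use the wide lock. Playing the key is optimal for *win*, and quitting is optimal for *dead*. For any other goal, consider the behavior that writes the required bits and uses Mark for the last bit and the flag.

Suppose that $\tau$ steps remain and the current string is a prefix of the required one, since the value is otherwise zero. From type $x'$, this behavior reaches the required string, flag, and type $x$ with probability
$$2^{-\tau}(1+1/T)^{\tau-1}\,C(x',x),$$
where $C(\text{good},\text{good})=1/(T+1)$, $C(\text{good},\text{bad})=T/(T+1)$, $C(\text{bad},\text{bad})=1$, and $C(\text{bad},\text{good})=0$.

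We verify optimality by induction on $\tau$. No action leads from bad to good. In the other cases, when $\tau=1$, playing or writing succeeds with probability at most
$$\frac{1+1/T}{2(T+3)}\le\frac1{2(T+1)},$$
so marking is optimal. When $\tau>1$, playing or marking loses a factor $1+1/T$ relative to writing. These actions can change the type only from good to bad, which increases $C$ by at most the same factor. Hence writing is optimal.

The resulting policy depends only on $\theta$, which gives a class of $2^T$ policies. Summing the values over strings, flags, and types, and adding one for *dead*, gives $\sum_yV^*(s,y)\le e(T+3)+1\le3T+10$. At the final time, the sum is at most two.

Choose $U$ so that the coupling of Lemma B.1 fails with probability at most $1/4$. As in Appendix B.2, modify the ideal interaction by always showing *dead* at time $T$. Survival does not depend on the type, so all observations are now independent of $\theta$. Each step then keeps the agent alive and good with conditional probability at most $(1+1/T)/2$. Some episode wins with probability at most $(N+1)e2^{-T}<1/4$. The average return is at most $1/2$, whereas $\eta^*=1$. ∎
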